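\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DB}{Deviations Balancedness}
\newcommand{\IE}{Inverse Effects}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Characterizing the $\chi^{2}$ dissimilarity measure\\ when the sample size and the margins are fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize Pearson's $\chi^{2}$, without any homogeneity axiom, on the finite set of $d$-way tables that share prescribed margins with a positive integer table of expected counts. The characterization always holds for $d\le 2$, and it holds for every $d$ if the expected counts are at least $2^{d-1}$. For binary factors, the smallest bound valid for all hierarchical models is $(\sqrt5/2)^{d}$, up to polynomial factors. The main tool concerns the quadratic functional equation on the points of a lattice $L$ lying in a convex set $K$. All solutions are quadratic forms if each coset of $2L$ contains a vector $w$ with $\pm 2w\in K$. The constant $2$ is optimal.
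\end{abstract}

\section{Introduction}

Let $[d]=\{1,\ldots,d\}$ be a set of factors, where factor $k$ has levels $0,\ldots,n_k-1$ and $n_k\ge2$. Let $I$ be the set of cells, i.e.\ of combinations of levels, and let $e_i$ be the unit vector of cell $i$. For $F\subseteq[d]$, the $F$-margin of $v\in\RR^{I}$ is obtained by summing over the factors outside $F$. A (hierarchical) \emph{model} is a non-empty family $\Delta$ of subsets of $[d]$ that is closed under taking subsets. Its lattice of \emph{moves} is
$$L_\Delta=\{v\in\ZZ^{I}: \text{the $F$-margin of $v$ is zero for all } F\in\Delta\},$$
and $V_\Delta$ denotes the real span of $L_\Delta$.

Fix a \emph{reference table} $m$ whose entries, the expected counts, are positive integers. Its \emph{fibre} is the finite set
$$X=\{x\in\ZZ^{I}: x\ge0,\ x-m\in L_\Delta\}.$$
For $d=1$ and $\Delta=\{\emptyset\}$, the fibre consists of all distributions of a given sample size. For $d=2$ and $\Delta=\{\emptyset,\{1\},\{2\}\}$, it consists of all tables with given row and column sums. In general, it is the sample space of the conditional test of the model \cite{DS}. A \emph{dissimilarity measure} is a mapping $f:X\to\RR_{+}$ that vanishes at $m$ and nowhere else. The standard example is
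$$\chi^{2}(x)=\sum_{i\in I}\frac{(x_i-m_i)^{2}}{m_i}.$$

For $d=1$, Bouyssou, Marchant and Pirlot \cite{BMP} characterize $\chi^{2}$ by Homogeneity, \DB\ and \IE. In contrast with the earlier characterization \cite{KMR}, they can keep the categories and the reference probabilities fixed, as they are in Pearson's test. Yet the test also fixes the sample size, and a conditional test fixes further margins. The proof in \cite{BMP} uses arbitrarily large samples, which Homogeneity turns into a dense set of rational points. We ask whether the other two axioms characterize $\chi^{2}$ on a single fibre, that is, using only the tables that the test compares.

The answer is yes for $d\le2$. In particular, Homogeneity is not needed in \cite[Theorem~2.1]{BMP} at any fixed sample size for which the expected counts are integers. For larger $d$, the answer is yes if the expected counts exceed a bound that depends on $d$ but not on the model or the numbers of levels. The bound must grow exponentially with $d$, and we find its exact rate of growth for binary factors.

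\DB, which is adapted in \cite{BMP} from \cite{DD}, is the quadratic functional equation of Jordan and von Neumann \cite{JvN} on a restricted domain. That equation has been studied on intervals and bounded real domains \cite{ST,JK}, where vectors can be halved at will. See \cite{KZ} for an extension theorem for quadratic functions on varieties over finite fields. We know of no earlier treatment of the lattice points of a general convex set. Exponential phenomena in binary hierarchical models were found by Sullivant \cite{Su}, for the gap between linear and integer bounds on a cell. We use logit models as he does, but we need examples in which \emph{all} expected counts are large. For an axiomatic study of other measures of association, see \cite{NS}.

The axioms and the three theorems are stated in Section~2. Section~3 examines what happens when an assumption is dropped, and Section~4 comments on the scope of the results. Section~5 contains the proofs.

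\section{Axioms and results}

The first condition is that of \cite{BMP}, restricted to one fibre.

\begin{ax}\emph{\DB.}
If $x$, $y$, $x+y-m$ and $x-y+m$ belong to $X$, then
$$f(x+y-m)+f(x-y+m)=2f(x)+2f(y).$$
\end{ax}

A move is \emph{simple} if it is non-zero and its entries lie in $\{-1,0,1\}$. Since $m\ge1$, we have $m+v\in X$ for every simple move $v$.

\begin{ax}\emph{\IE.}
For all simple moves $v$ and $v'$,
$$\frac{f(m+v)}{f(m+v')}=\frac{\sum_{i:v_i\neq0}1/m_i}{\sum_{i:v'_i\ne0}1/m_i}.$$
\end{ax}

For $d=1$ and moves of the form $e_j-e_l$, this is Restricted \IE\ in \cite{BMP}. The measure $\chi^{2}$ satisfies \IE\ by direct substitution. It satisfies \DB\ because it is a quadratic form in $x-m$.

Let $L$ be a lattice spanning a finite-dimensional real vector space $V$, and let $D\subseteq L$. We call $g:D\to\RR$ a \emph{solution on $D$} if
\begin{equation}\label{eq:Q}
g(u+v)+g(u-v)=2g(u)+2g(v)\quad\text{whenever } u,v,u+v,u-v\in D.
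\end{equation}
\DB\ says that $g(v)=f(m+v)$ is a solution on $K\cap L_\Delta$, where $K=\{v\in V_\Delta: v\ge-m\}$. Our first result applies to any lattice in any dimension, and $K$ need not be symmetric or bounded.

\begin{thm}\label{thm:lattice}
Let $K\subseteq V$ be convex. Assume that every coset of $2L$ in $L$ contains a vector $w$ such that $2w\in K$ and $-2w\in K$. Then the solutions on $K\cap L$ are exactly the restrictions of the quadratic forms on $V$.
\end{thm}

The theorem is false if $\pm2w$ is replaced by $\pm\lambda w$ with $0<\lambda<2$. To see this, take $L=\ZZ^{3}$ and
$$K=\{v\in\RR^3: |v_j|<2 \text{ and } |v_j-v_l|<2 \text{ for all } j,l\}.$$
Then $\pm\lambda w\in K$ for all $w\in\{0,1\}^{3}$, and $K\cap L$ consists of these $w$ and their opposites. Two such points are congruent modulo $2$ only if they are equal or opposite. Hence \eqref{eq:Q} applies only when $u=0$ or $v=0$, and the indicator function of $\{\pm(1,1,1)\}$ is a solution. It vanishes at the unit vectors and at their pairwise sums, so it is not a quadratic form.

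We now return to tables.

\begin{thm}\label{thm:tables}
Let $\Delta$ be a model on $d$ factors with any numbers of levels. Assume $m_i\ge2^{d-1}$ for all $i\in I$, and let $f$ be a dissimilarity measure on $X$.
\begin{itemize}
\item[(a)] $f$ satisfies \DB\ iff $f(x)=q(x-m)$ for some quadratic form $q$.
\item[(b)] $f$ satisfies \DB\ and \IE\ iff $f=\gamma\chi^{2}$ for some $\gamma>0$.
\end{itemize}
When $d=1$, \IE\ is needed only for the moves $e_j-e_l$. When $d=2$, statement (b) holds for every reference table $m$.
\end{thm}

We call $m$ \emph{fitted} if $\log m$ is a sum of functions, each depending only on the factors in some $F\in\Delta$. In that case $m$ is the maximum likelihood estimate under the log-linear model $\Delta$ for every observation in $X$, and $\chi^{2}$ is the usual test statistic. The next result shows that an exponential bound is unavoidable, even for fitted tables.

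\begin{thm}\label{thm:binary}
Assume that all $d$ factors are binary, and let $\theta=\sqrt5/2$.
\begin{itemize}
\item[(i)] Statements (a) and (b) hold for every model if $m_i\ge4\sqrt d\,\theta^{d}$ for all $i$.
\item[(ii)] For every sufficiently large $d$, there are a model, a fitted reference table with $m_i\ge10^{-8}d^{-4}\theta^{d}$ for all $i$, and a dissimilarity measure that satisfies both axioms but is not a quadratic form in $x-m$. Thus both (a) and (b) fail.
\end{itemize}
\end{thm}

\section{Independence of the axioms}\label{sec:indep}

The measure $\sum_i|x_i-m_i|/m_i$ satisfies \IE. It violates \DB\ whenever $m+2v\in X$ for some simple move $v$. The measure $\sum_i(x_i-m_i)^{2}$ satisfies \DB. It violates \IE\ for $d=1$, $\Delta=\{\emptyset\}$ and $m=(1,1,2)$. These two examples are adapted from \cite{BMP}.

For two-way tables, it is not enough to impose \IE\ on the moves with four non-zero cells. Consider $3\times3$ tables with fixed row and column sums, and put
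$$f(m+v)=\chi^{2}(m+v)+\varepsilon\,(v_{11}v_{22}-v_{12}v_{21}).$$
For small $\varepsilon>0$, this is a dissimilarity measure satisfying \DB. The added term vanishes on all four-cell moves, since they have rank one. It equals $\varepsilon$ at $v=e_{00}+e_{11}+e_{22}-e_{01}-e_{12}-e_{20}$.

Some condition on $m$ is already needed for four binary factors. Given a model $\Delta$ on $d$ factors, add a binary factor and form the \emph{logit model} \cite{Su}
$$\Delta^{+}=\{F:F\subseteq[d]\}\cup\{F\cup\{d+1\}:F\in\Delta\}.$$
Written as pairs of slices, its moves are the $(v,-v)$ with $v\in L_\Delta$. For every positive integer $d$-way table $h$, the table $m=(h,h)$ is fitted. Its fibre consists of the tables $(h+v,h-v)$ with $v$ in
\begin{equation}\label{eq:Dh}
D_h=\{v\in L_\Delta: |v_i|\le h_i\text{ for all } i\}.
\end{equation}
Now take three binary factors and $\Delta=\{\emptyset,\{1\},\{2\},\{3\}\}$. Let $h_{000}=2$, let $h_i=1$ in the other cells, and let
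$$z=2e_{000}-e_{100}-e_{010}-e_{001}+e_{111}.$$
The margin equations show that a move vanishing on the cells $110,101,011$ is a multiple of $z$, and that a move supported on these cells is zero. By the first fact, $\pm z$ are the only points of $D_h$ congruent to $z$ modulo $2$. By the second, $z+v$ and $z-v$ both lie in $D_h$ only if $v=0$. So $z$ or $-z$ can occur in \eqref{eq:Q} only when $u=0$ or $v=0$, and the indicator function of $\{\pm z\}$ is a solution on $D_h$. Adding it to $\chi^{2}$ preserves both axioms. Statement (b) therefore fails for this $2\times2\times2\times2$ table with $18$ observations.

\section{Discussion}

Theorem~\ref{thm:tables} shows that Homogeneity serves only to link different sample sizes. It also extends \cite[Theorem~2.1]{BMP} to every model. Let $\pi$ be a positive rational probability table, and let $f$ be defined on all non-zero tables whose $\Delta$-margins are proportional to those of $\pi$. Suppose that $f(\lambda x)=\lambda^{\omega}f(x)$ for all positive integers $\lambda$. Suppose also that, whenever $k\pi$ is an integer table, $f$ is a dissimilarity measure satisfying both axioms on its fibre. Any two tables in the domain have multiples in a common fibre with $k\pi\ge2^{d-1}$. It follows that $f(x)=\gamma\,s(x)^{\omega-1}\chi^{2}(x)$ with a single constant $\gamma$, where $s(x)$ is the size of $x$ and $\chi^2$ is taken with respect to $s(x)\pi$.

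Our condition on $m$ resembles the rule of thumb that expected counts should be at least five, although it has nothing to do with approximating a distribution. For integer expected counts, five is enough for the characterization with up to three factors. By Theorem~\ref{thm:binary}, no constant is enough for all $d$.

On a single fibre, the axioms make sense only if $m$ is an integer table, and we claim nothing otherwise. When the numbers of levels are unrestricted, we do not determine the optimal bound. Its exponential rate of growth lies between $\sqrt5/2$ and $2$.

\section{Proofs}

Any solution on a set containing $0$ satisfies $g(0)=0$, and $g(-v)=g(v)$ whenever both sides are defined. We use these facts without further mention.

In Lemmas \ref{lem:prop}--\ref{lem:descent}, $B=-B$ is a finite subset of $L$ that meets every coset of $2L$. It spans $V$, because it contains vectors congruent to those of a basis of $L$, and these have an odd determinant in that basis.

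\begin{lemma}\label{lem:prop}
Let $K$ be a convex set containing $B$. If a solution $g$ on $K\cap L$ vanishes on $\conv(B)\cap L$, then $g=0$.
\end{lemma}

\begin{proof}
Use the norm with unit ball $\conv(B)$. Suppose $g\neq0$, and choose $z\in K\cap L$ of least norm such that $g(z)\ne0$. Then $\norm z>1$. Choose $w\in B$ congruent to $z$ modulo $2L$. The points $u=(z+w)/2$ and $v=(z-w)/2$ lie in $K\cap L$ and have norm at most $(\norm z+1)/2<\norm z$. Hence $g(z)=2g(u)+2g(v)-g(w)=0$, a contradiction.
\end{proof}

Let $D_0=\conv(2B)\cap L$. Since $\conv(2B)$ is convex and symmetric, any solution on $D_0$ satisfies
\begin{equation}\label{eq:cong}
g(z)+g(z')=2g\Big(\frac{z+z'}2\Big)+2g\Big(\frac{z-z'}2\Big)
\quad\text{for } z,z'\in D_0,\ z-z'\in2L.
\end{equation}
The classical argument of \cite{JvN} evaluates $g$ at a sum of three vectors. A sum of three elements of $B$ may lie outside $D_0$. The next lemma replaces it with a congruent vector, at the price of keeping only a statement about parity.

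\begin{lemma}\label{lem:parity}
Let $g$ be an integer-valued solution on $D_0$. If $a_1,a_2,a_3,w\in B$ and $a_1+a_2+a_3+w\in2L$, then
$$g(a_1+a_2)+g(a_1+a_3)+g(a_2+a_3)+g(a_1)+g(a_2)+g(a_3)+g(w)$$
is even.
\end{lemma}

\begin{proof}
Put $c^{\pm}=(a_1+a_2+a_3\pm w)/2$. The points $c^{\pm}$, $c^{\pm}-a_k$, $a_j\pm a_l$ and $a_k\pm w$ lie in $L$ and are averages of points of $2B$. So they lie in $D_0$. Define the integers
\begin{gather*}
H=g(c^{+})+g(c^{-}),\qquad P_k=g(c^{+}-a_k)+g(c^{-}-a_k),\\
A=g(a_1)+g(a_2)+g(a_3)+g(w).
\end{gather*}
For $\{j,k,l\}=\{1,2,3\}$, equation \eqref{eq:cong} gives
\begin{align*}
g(a_j+a_l)+g(a_k\pm w)&=2g(c^{\pm})+2g(c^{\mp}-a_k),\\
g(a_j-a_l)+g(a_k\pm w)&=2g(c^{\pm}-a_l)+2g(c^{\pm}-a_j).
\end{align*}
Average each line over the two signs, and use $g(a_k+w)+g(a_k-w)=2g(a_k)+2g(w)$. We obtain
\begin{align}
g(a_j+a_l)+g(a_k)+g(w)&=H+P_k,\label{eq:plus}\\
g(a_j-a_l)+g(a_k)+g(w)&=P_j+P_l.\label{eq:minus}
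\end{align}
Adding \eqref{eq:plus} and \eqref{eq:minus} gives $2A=H+P_1+P_2+P_3$. Summing \eqref{eq:plus} over $k$ then gives
$$\sum_{j<l}g(a_j+a_l)+A+2g(w)=3H+P_1+P_2+P_3=2H+2A,$$
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:descent}
Every solution on $D_0$ is the restriction of a quadratic form.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the group of integer-valued solutions on $D_0$. Since $D_0$ is finite, $\mathcal M$ is free of finite rank. It spans the space of real solutions, because \eqref{eq:Q} is a linear system with integer coefficients. Let $\mathcal Q\subseteq\mathcal M$ consist of the restrictions of the quadratic forms that are integer-valued on $L$.

Take $g\in\mathcal M$. By \eqref{eq:cong}, the parity of $g(z)$ depends only on the coset $z+2L$. Every coset meets $D_0$, so this defines $\phi:L/2L\to\ZZ/2\ZZ$ with $\phi(0)=0$. Lemma~\ref{lem:parity} says precisely that the symmetric mapping
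$$\beta(\alpha,\alpha')=\phi(\alpha+\alpha')+\phi(\alpha)+\phi(\alpha')$$
is additive in each argument. If $\alpha_1,\ldots,\alpha_r$ are the cosets of a basis of $L$, it follows that
$$\phi\Big(\sum_j z_j\alpha_j\Big)=\sum_j z_j^{2}\,\phi(\alpha_j)+\sum_{j<l}z_jz_l\,\beta(\alpha_j,\alpha_l)$$
for all integers $z_1,\ldots,z_r$. Lifting the coefficients to $\ZZ$, we find $q\in\mathcal Q$ such that $g-q$ takes only even values. Then $(g-q)/2\in\mathcal M$.

Thus $\mathcal Q$ maps onto $\mathcal M/2\mathcal M$, whose dimension over $\ZZ/2\ZZ$ is the rank of $\mathcal M$. Hence $\mathcal Q$ and $\mathcal M$ have the same rank, and $\mathcal Q$ spans the space of real solutions.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lattice}]
Quadratic forms satisfy \eqref{eq:Q}. Conversely, let $g$ be a solution on $K\cap L$. By assumption, we can choose $B$ with $\conv(2B)\subseteq K$. By Lemma~\ref{lem:descent}, there is a quadratic form $q$ such that $g-q$ vanishes on $D_0$. As $\conv(B)\subseteq\conv(2B)$, Lemma~\ref{lem:prop} gives $g=q$ on $K\cap L$.
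\end{proof}

Theorem~\ref{thm:tables} requires two facts about $L_\Delta$. For each factor, put $b^{0}=e_0$ and $b^{l}=e_0-e_l$ for $l\ge1$. For a cell $c=(c_1,\ldots,c_d)$, put $b^{c}=b^{c_1}\otimes\cdots\otimes b^{c_d}$ and $\supp c=\{k:c_k\ne0\}$. Product bases of this kind are standard; see e.g.\ \cite{HS}.

\begin{lemma}\label{lem:basis}
The vectors $b^{c}$ with $\supp c\notin\Delta$ form a basis of $L_\Delta$. These vectors and their pairwise differences are simple moves, and a quadratic form on $V_\Delta$ is determined by its values on them.
\end{lemma}

\begin{proof}
The vectors $b^{c}$, $c\in I$, form a basis of $\ZZ^{I}$. The $F$-margin of $b^{c}$ is $\bigotimes_{k\in F}b^{c_k}$ if $\supp c\subseteq F$, and it is zero otherwise. For fixed $F$, the non-zero margins are linearly independent. This proves the first assertion. The entry of $b^{c}$ in cell $i$ is $0$ or $(-1)^{|\supp i|}$, so $b^{c}$ and $b^{c}-b^{c'}$ have entries in $\{-1,0,1\}$. The last assertion follows by polarization.
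\end{proof}

\begin{lemma}\label{lem:rep}
If $d\ge2$, every coset of $2L_\Delta$ in $L_\Delta$ contains a vector $w$ with $\norm w_\infty\le2^{d-2}$.
\end{lemma}

\begin{proof}
Two moves are congruent modulo $2L_\Delta$ iff their entries have the same parities. We use induction on $d$. For this purpose we also allow the empty family $\Delta$, for which $L_\Delta=\ZZ^{I}$.

Let $d=2$ and $v\in L_\Delta$. If $\{1,2\}\in\Delta$, then $v=0$. Otherwise, put $w_i=0$ where $v_i$ is even. We must assign signs to the odd cells so that the required margins vanish. If both row and column sums are required to vanish, the odd cells are the edges of a bipartite graph in which all degrees are even. Decompose this graph into cycles and alternate the signs along each cycle. In the remaining cases, the constraints say that the sums over certain disjoint sets of cells vanish. Each such set contains an even number of odd cells, and we give each sign to half of them.

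Let $d\ge3$, and define
$$\Delta_0=\{F\in\Delta: d\notin F\},\qquad \Delta_1=\{F\in\Delta_0:F\cup\{d\}\in\Delta\}.$$
Then $L_{\Delta_0}\subseteq L_{\Delta_1}$. Cut an integer table $v$ into $n=n_d$ slices along the last factor, and let $s_1,\ldots,s_n$ be the partial sums of these slices. We have $v\in L_\Delta$ iff every slice lies in $L_{\Delta_1}$ and $s_n\in L_{\Delta_0}$. Equivalently, $s_1,\ldots,s_{n-1}\in L_{\Delta_1}$ and $s_n\in L_{\Delta_0}$. By induction, we can replace each $s_l$ by a congruent vector of the same lattice with entries bounded in absolute value by $2^{d-3}$. The table $w$ with these partial sums has the required properties.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tables}]
The ``if'' parts are clear. Assume \DB, and put $g(v)=f(m+v)$ and $K=\{v\in V_\Delta:v\ge-m\}$. We may assume $L_\Delta\ne\{0\}$. \IE\ means that, for some $\gamma>0$, we have $g(v)=\gamma\chi^{2}(m+v)$ for all simple moves $v$. By Lemma~\ref{lem:basis}, (b) therefore holds on every fibre on which (a) holds.

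\medskip\noindent\emph{Case $d=1$.}
Here $\Delta=\{\emptyset\}$. Let $k=\sum_i m_i$. The quadratic form
$$q(v)=-\sum_{j<l}g(e_j-e_l)\,v_jv_l$$
agrees with $g$ at all moves $e_j-e_l$. Choose a linear function $\ell$ on $\RR^{I}$ such that
$$G(x)=f(x)-q(x-m)-\ell(x)$$
vanishes at all the tables $ke_i$. If $x\in X$ has two positive entries $x_j$ and $x_l$, then \eqref{eq:Q} with $u=x-m$ and $v=e_j-e_l$ gives
$$2G(x)=G(x+v)+G(x-v).$$
Among the maximizers of $|G|$, choose $x$ with $\sum_i x_i^{2}$ as large as possible. If $x$ had two positive entries, both $x+v$ and $x-v$ would be maximizers, and one of them would have a larger sum of squares. So $x=ke_i$ for some $i$, and $G=0$. Evaluating $G$ at $m$ and at the tables $m+e_j-e_l$ shows that $\ell$ vanishes on $X$. This proves (a). The moves used in Lemma~\ref{lem:basis} are here of the form $e_j-e_l$, so (b) needs \IE\ only for those moves.

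\medskip\noindent\emph{Case $d\ge2$.}
If $m\ge2^{d-1}$, the vectors $w$ of Lemma~\ref{lem:rep} satisfy $\pm2w\in K$. Statement (a) follows from Theorem~\ref{thm:lattice}.

Finally, let $d=2$, let $m$ be arbitrary, and assume both axioms. Let $B$ consist of $0$ and the simple moves. Then $B\subseteq K$ and $\conv(B)\cap L_\Delta=B$. By Lemma~\ref{lem:rep}, $B$ meets every coset of $2L_\Delta$. The solution $g(v)-\gamma\chi^{2}(m+v)$ vanishes on $B$, so it is zero by Lemma~\ref{lem:prop}.
\end{proof}

From now on all factors are binary, and we put
$$\mu=\sqrt d\,\theta^{d},\qquad \norm v_1=2^{-d}\sum_{i\in I}|v_i|.$$
We use two standard inequalities.
\begin{itemize}
\item \emph{Hoeffding--Azuma} \cite{Ho,Az}. Suppose that, conditionally on its predecessors, each $\xi_k$ has mean zero and lies in an interval of fixed length $\ell_k$. Then $\Pr(|\sum_k\xi_k|\ge\lambda)\le2\exp(-2\lambda^{2}/\sum_k\ell_k^{2})$ for $\lambda>0$.
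\item \emph{Gaussian concentration} \cite[Theorem~5.6]{BLM}. If $\Phi$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(\Phi\le\mathbb E\Phi-\lambda)\le\exp(-\lambda^{2}/(2\Lambda^{2}))$ for $\lambda>0$.
\end{itemize}
We also note that $2^{d+1}e^{-2d}$ is less than $1$ for all $d\ge1$ and tends to $0$.

For $S\subseteq[d]$, let $\psi_S(i)=(-1)^{\sum_{k\in S}i_k}$ and $\hat v(S)=2^{-d}\sum_i v_i\psi_S(i)$. The $\psi_S$ are orthogonal, and $v=\sum_S\hat v(S)\psi_S$. Write $b^{S}$ for the vector $b^{c}$ with $\supp c=S$. Then
$$b^{S}=\psi_S\prod_{k\notin S}\frac{1+\psi_{\{k\}}}2=2^{|S|-d}\sum_{R\supseteq S}\psi_R .$$
By Lemma~\ref{lem:basis}, $V_\Delta$ is therefore spanned by the $\psi_S$ with $S\notin\Delta$. Moreover, $v=\sum_{S\notin\Delta}a_Sb^{S}$ satisfies
\begin{equation}\label{eq:tri}
\hat v(R)=\sum_{S\subseteq R,\ S\notin\Delta}2^{|S|-d}a_S .
\end{equation}
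The next proof uses a randomized form of nearest plane rounding \cite{Ba,Kl}.

\begin{lemma}\label{lem:round}
For every $y\in V_\Delta$, there is $z\in L_\Delta$ with $\norm{z-y}_\infty\le\mu$.
\end{lemma}

\begin{proof}
We choose the integer coefficients of $z=\sum_{S\notin\Delta}a_Sb^{S}$ in order of non-decreasing $|S|$. By \eqref{eq:tri},
$$\xi_S:=\hat z(S)-\hat y(S)=2^{|S|-d}(a_S-c_S),$$
where the real number $c_S$ depends only on $y$ and on the earlier choices. Let $a_S$ be $\lfloor c_S\rfloor$ or $\lceil c_S\rceil$ at random, with conditional mean $c_S$. Conditionally, $\xi_S$ has mean zero and lies in an interval of length $2^{|S|-d}$. We have
$$z_i-y_i=\sum_{S\notin\Delta}\xi_S\psi_S(i)\qquad\text{and}\qquad\sum_{S\subseteq[d]}4^{|S|-d}=(5/4)^{d}=\theta^{2d}.$$
Hence $\Pr(|z_i-y_i|\ge\mu)\le2e^{-2d}$ for each cell $i$. A union bound over the $2^{d}$ cells completes the proof.
\end{proof}

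We count short moves by Maurey's empirical method \cite{Pi}.

\begin{lemma}\label{lem:count}
Let $d\ge3$, $0\le j<d$ and $\Delta=\{S\subseteq[d]:|S|<d-j\}$. For every positive integer $\tau$, at most $\exp(16d^{2}4^{j}\tau^{2})$ moves $v$ satisfy $\norm v_1\le\tau$.
\end{lemma}

\begin{proof}
Let $v\ne v'$ be moves. Choose $S$ minimal for inclusion such that $b^{S}$ has a non-zero coefficient in $v-v'$. By \eqref{eq:tri},
\begin{equation}\label{eq:sep}
|\hat v(S)-\hat v'(S)|\ge2^{|S|-d}\ge2^{-j}.
\end{equation}

If $\norm v_1\le\tau$, then $\hat v$ is a convex combination of the $2^{d+1}$ vectors $\pm\tau(\psi_S(i))_{S\subseteq[d]}$, $i\in I$. Draw $M=16d\,4^{j}\tau^{2}$ of these vectors independently, according to the weights of this combination. In any given coordinate, their average differs from $\hat v$ by $2^{-j-1}$ or more with probability at most
$$2\exp\big(-M/(8\cdot4^{j}\tau^{2})\big)=2e^{-2d}.$$
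So some sequence of $M$ vectors has an average that differs from $\hat v$ by less than $2^{-j-1}$ in all $2^{d}$ coordinates. By \eqref{eq:sep}, no sequence can serve for two different moves. The number of sequences is $2^{(d+1)M}\le e^{dM}$.
\end{proof}

For a move $z$ and a positive integer $t$, define
$$C_t(z)=\{v\in L_\Delta:\min(z_i,-t)\le v_i\le\max(z_i,t)\text{ for all } i\}.$$
A gap in the values of $\norm\cdot_1$ on such a set produces a non-quadratic solution.

\begin{lemma}\label{lem:gap}
Let $z^{0}$ be a move with $\norm{z^{0}}_1\ge2t$. Assume that no $v\in C_t(z^{0})$ satisfies $2t\le\norm v_1\le5t$. Then there are an integer table $h\ge t$ and a non-zero solution $g:D_h\to\{0,1\}$ such that $g(v)=0$ whenever $\norm v_\infty\le t$.
\end{lemma}

\begin{proof}
Among the $z\in C_t(z^{0})$ with $\norm z_1\ge2t$, choose one that minimizes $\sum_i\max(|z_i|,t)$. Put
$$h_i=\max(|z_i|,t),\qquad J=\{i:|z_i|>t\}.$$
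By assumption $\norm z_1>5t$. Hence
\begin{equation}\label{eq:mass}
2^{-d}\sum_{i\in J}|z_i|>4t,
\end{equation}
and in particular $J\ne\emptyset$. With $D_h$ as in \eqref{eq:Dh}, let $Y=\{v\in D_h: v=z\text{ on }J\}$, and let $g$ be the indicator function of $Y\cup(-Y)$. Then $g(z)=1$, and $g(v)=0$ if $\norm v_\infty\le t$.

Let $u,v,u+v,u-v\in D_h$. If none of them lies in $Y\cup(-Y)$, both sides of \eqref{eq:Q} are $0$. Otherwise, we claim that one of $u,v$ lies in $Y\cup(-Y)$ and the other vanishes on $J$. Both sides of \eqref{eq:Q} are then equal to $2$. After exchanging $u$ and $v$ or changing their signs, there are two cases to consider.

Suppose $u\in Y$. For $i\in J$, both $|u_i+v_i|$ and $|u_i-v_i|$ are at most $h_i=|u_i|$. So $v_i=0$.

Suppose $u+v\in Y$. For $i\in J$, we have $|u_i-v_i|\le h_i=|u_i+v_i|$. So $u_iv_i\ge0$, and both $u_i$ and $v_i$ lie between $0$ and $z_i$. For $i\notin J$, we have $|u_i|,|v_i|\le t$. Therefore $u,v\in C_t(z)\subseteq C_t(z^{0})$. By \eqref{eq:mass}, one of them, say $u$, satisfies $\norm u_1>2t$. We have $\max(|u_i|,t)\le h_i$ for all $i$, and the choice of $z$ forces equality for all $i$. Hence $u=z$ and $v=0$ on $J$.
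\end{proof}

\begin{lemma}\label{lem:random}
Let $d$ be sufficiently large and $t=\lfloor10^{-7}d^{-4}\theta^{d}\rfloor$. Then there are a model on $d$ binary factors and a move $z^{0}$ satisfying the assumptions of Lemma~\ref{lem:gap}.
\end{lemma}

\begin{proof}
Choose $j\in\{0,\ldots,d\}$ maximizing $\binom dj4^{-j}$. Then $j<d$. Let $\Delta=\{S:|S|<d-j\}$, let $r=\dim V_\Delta$, and put $T=21\sqrt d\,\mu=21d\,\theta^{d}$. The $d+1$ numbers $\binom dl4^{-l}$ sum to $\theta^{2d}$, so
\begin{equation}\label{eq:r}
r\ge\binom dj\ge\frac{4^{j}\theta^{2d}}{2d}
\qquad\text{and}\qquad
\frac rT\ge\frac{4^{j}\theta^{d}}{42d^{2}}.
\end{equation}
Take independent standard Gaussian variables $\eta_S$, $S\notin\Delta$, and let
$$y=\frac{10\mu}{\sqrt r}\sum_{S\notin\Delta}\eta_S\psi_S\in V_\Delta .$$
Each $y_i$ is a centred Gaussian variable with standard deviation $10\mu$. Thus
\begin{equation}\label{eq:sup}
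\Pr\big(\norm y_\infty>20\sqrt d\,\mu\big)\le2^{d+1}e^{-2d}.
\end{equation}

For a non-empty set $E\subseteq I$ and signs $\sigma\in\{-1,1\}^{E}$, put
$$\Phi_{E,\sigma}=\sum_{i\in E}\max(-\sigma_iy_i,0).$$
Its mean is $10\mu|E|/\sqrt{2\pi}>3\mu|E|$. By the Cauchy--Schwarz inequality and the orthogonality of the $\psi_S$, it is a Lipschitz function of $\eta$ with constant $10\mu\sqrt{2^{d}|E|/r}$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\Pr\big(\Phi_{E,\sigma}\le2\mu|E|\big)\le\exp\Big(-\frac{r|E|}{200\cdot2^{d}}\Big).
\end{equation}
Taking $E=I$ shows that $\norm y_1>2\mu$ with probability at least $1-e^{-r/200}$.

Call a move $v$ \emph{intermediate} if $\norm v_\infty\le T$ and $2t\le\norm v_1\le5t$. For such a move, let $E(v)=\{i:|v_i|>t\}$, and let $\sigma(v)$ be the signs of $v$ on $E(v)$. Since
$$2t\le\norm v_1\le t+2^{-d}|E(v)|\,T,$$
we have $2^{-d}|E(v)|\ge t/T$. By Lemma~\ref{lem:count} with $\tau=5t$ and by \eqref{eq:conc}, the probability that $\Phi_{E(v),\sigma(v)}\le2\mu|E(v)|$ for some intermediate $v$ is at most
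$$\exp\Big(400d^{2}4^{j}t^{2}-\frac{rt}{200T}\Big)
\le\exp\Big(\Big(\frac1{25000}-\frac1{8400}\Big)\frac{4^{j}t\,\theta^{d}}{d^{2}}\Big).$$
Here we used \eqref{eq:r} and the definition of $t$. The right-hand side tends to $0$ as $d\to\infty$.

Together with \eqref{eq:sup}, this shows that, for large $d$, we can fix $y$ such that $\norm y_\infty\le20\sqrt d\,\mu$, $\norm y_1>2\mu$ and
\begin{equation}\label{eq:good}
\Phi_{E(v),\sigma(v)}>2\mu|E(v)|\quad\text{for every intermediate } v.
\end{equation}
By Lemma~\ref{lem:round}, there is a move $z^{0}$ with $\norm{z^{0}-y}_\infty\le\mu$. It satisfies $\norm{z^{0}}_\infty\le T$ and $\norm{z^{0}}_1>\mu\ge2t$.

Suppose that $v\in C_t(z^{0})$ and $2t\le\norm v_1\le5t$. Then $\norm v_\infty\le T$, so $v$ is intermediate. For $i\in E(v)$, the entry $z^{0}_i$ has the same sign as $v_i$, whence $\sigma_i(v)y_i\ge-\mu$. This gives $\Phi_{E(v),\sigma(v)}\le\mu|E(v)|$, which contradicts \eqref{eq:good}.
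\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:binary}]
(i) Let $v$ be a move. Applying Lemma~\ref{lem:round} to $v/2$ gives a move $z$ such that $w=v-2z$ satisfies $\norm w_\infty\le2\mu$. Since $m\ge4\mu$, we have $\pm2w\ge-m$. Theorem~\ref{thm:lattice} gives (a), and Lemma~\ref{lem:basis} then gives (b).

(ii) We construct the example on $d+1$ factors, for every sufficiently large $d$. Take $\Delta$, $t$, $h$ and $g$ from Lemmas \ref{lem:random} and~\ref{lem:gap}. Consider the logit model $\Delta^{+}$ of Section~\ref{sec:indep} and the fitted table $m=(h,h)$. For large $d$, all entries of $m$ are at least
$$t\ge10^{-8}(d+1)^{-4}\theta^{d+1}.$$
For $x=(h+v,h-v)$ with $v\in D_h$, define
$$f(x)=\chi^{2}(x)+g(v).$$
Since $g\ge0$ and $g(0)=0$, this is a dissimilarity measure. It satisfies \DB\ because $g$ is a solution on $D_h$. It agrees with $\chi^{2}$ whenever $x-m$ is a simple move, so it satisfies \IE. If $f$ were a quadratic form in $x-m$, Lemma~\ref{lem:basis} would give $f=\chi^{2}$. This is impossible, since $g\ne0$.
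\end{proof}

\end{document}
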